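# Federated Decoupled Learning without the Drift Assumption: The Exact Limit of Convergence under Heterogeneous Model Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Decoupled Learning (FDL) lets each client cut a network into modules that fit its memory and train one module at a time. Its convergence theorem (Tang et al., 2022) shows that the gradient of a layer vanishes, provided that the layers around it already converge. We remove this drift assumption and determine exactly what can be guaranteed without it. For every family of partitions, the smallest layer-wise gradient norm that can be guaranteed is an explicit number $\kappa$, a weighted distance from the aggregation matrix to the rank-one matrices. A change to the server update reaches any level above $\kappa$ at rate $O(T^{-1/4})$ for smooth losses. It also handles nonsmooth losses, and it still converges to zero whenever the drift vanishes. Conversely, there are smooth convex losses for which no parameter vector goes below $\kappa$. Finally, the original FDL converges for all admissible smooth losses if and only if $\kappa=0$, and we identify the partition families with this property.

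## 1. Introduction

Federated Learning (FL) trains a shared model on data that stays on the clients (McMahan et al., 2017). Many clients lack the memory to backpropagate through a large network, especially during adversarial training. Decoupled Greedy Learning (DGL) reduces this cost by cutting the network into modules with their own losses (Belilovsky et al., 2020). FDL, the basis of the FADE framework of Tang et al. (2022), further allows each client to choose its own cuts.

The guarantee for FDL (Tang et al., 2022, Theorem 3.1) rests on an assumption about the training trajectory. To show that a layer converges, it assumes that the input distribution of its module, and the effect of the other layers in that module, converge summably fast. The guarantees for two layers of one module thus presuppose each other. The theorem also needs smoothness, which adversarial losses generally lack. The later analyses that we know keep a similar hypothesis, treat a single cut, or assume a bound on the gradient mismatch (Section 5).

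This paper determines what holds when nothing is assumed about the trajectory. We make three contributions.

1. We define the *partition gap* $\kappa$ and give a server update that reaches every level above it, with explicit rates and no change to the clients. Neither a drift assumption nor smoothness is needed. If the drift does vanish, the limit is zero.
2. We prove that $\kappa$ is optimal, including the constant, for every family of partitions. The lower bound holds at every parameter vector, so it applies to every algorithm.
3. We characterize when the drift assumption can simply be deleted from the theorem for the original FDL. We also compute $\kappa$ in several cases, and show that the original update can stall far above it.

## 2. Preliminary

**Federated Decoupled Learning (FDL).** Client $k$ has a finite dataset and a weight $q_k>0$, with $\sum_kq_k=1$. It partitions the backbone layers $1,\dots,D$ into intervals. The last layer $e$ of an interval is its *exit*. A module consists of an interval and, if $e<D$, the auxiliary model at $e$, which is shared by all clients that cut there. We count each auxiliary model as an additional layer.

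Write $w=(w_n)_n$ for all parameters and $\nabla_n$ for the gradient in layer $n$. Let $F_{k,m}(w)$ be the average loss of module $m$ on client $k$. It depends on earlier layers through the input features. FDL trains layer $n$ with the gradient of its locally supervised loss,
$$V_n(w)=\sum_{(k,m):\,n\in m}q_k\nabla_nF_{k,m}(w).$$

In one round the server broadcasts a point $y$. Each sampled client runs $\tau$ steps of SGD with learning rate $\eta$ on one module, and returns the average $h_k$ of its stochastic gradients, padded with zeros. If $(k,m)$ is sampled with probability $p_{k,m}$, the server forms
$$\widehat V=\sum_{(k,m)\text{ sampled}}q_kh_k/p_{k,m}.$$
The original FDL, in the form analyzed in Appendix A of Tang et al. (2022), uses $y^t=w^t$ and
$$w^{t+1}=w^t-\tau\eta_t\widehat V^t. \tag{1}$$

**Data models.** Let $\pi_{ne}$ be the total weight of the clients whose module containing backbone layer $n$ has exit $e$. In particular, $\pi_{ee}$ is the weight of the clients that have an exit at $e$. We write
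$$V_n=\sum_c a_{nc}\nabla_nF_c,\qquad a_{nc}\ge0, \tag{2}$$
and call $(a_{nc})$ the *aggregation matrix*. We consider two cases.

- *Arbitrary data.* The columns are the pairs $c=(k,m)$, and $a_{nc}=q_k\mathbf 1[n\in m]$.
- *Balanced data.* For each partition, the pooled data of the clients using it has the global distribution. Individual clients may still be non-IID. The loss on a sample depends only on the exit, as in standard training. The columns are then the exits in use. We have $a_{ne}=\pi_{ne}$ for backbone layers, and the auxiliary model at $e$ has the single nonzero entry $\pi_{ee}$.

**Assumptions.** We write $\|\cdot\|$ for the Euclidean norm. The norms $\|x\|_{\max}=\max_n\|x_n\|$ and $\|x\|_{\rm sum}=\sum_n\|x_n\|$ are dual to each other. A function is *smooth* if its full gradient is Lipschitz.

**Assumption 2.1.** Each $F_c$ is nonnegative and $G_{nc}$-Lipschitz in $w_n$. Here $G_{nc}>0$ for the backbone layers up to the exit of $c$ and for the auxiliary model at that exit. For all other layers $G_{nc}=0$.

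**Assumption 2.2.** Given the past and the broadcast point $y$,
$$\mathbb E\|\widehat V\|^2\le\sigma^2,\qquad \|\mathbb E\widehat V-V(y)\|_{\max}\le B\eta .$$
This holds for almost every $y$, and for every $y$ if the losses are smooth.

Lemma A.1 derives Assumption 2.2 from the usual conditions on local SGD. Unlike Tang et al. (2022), we require regularity of a loss in the layers before its module as well. This is a property of the network and involves no trajectory.

**Stationarity.** For nonsmooth losses we use the analogue of the measure of Goldstein (1977):
$$R_\delta(w)=\inf\big\{\|g\|_{\max}:\ g\in\operatorname{conv}\{V(y):\|y-w\|<\delta\}\big\},$$
where $y$ ranges over the points at which all $F_c$ are differentiable. For smooth losses,
$$R_\delta(w)\le\|V(w)\|_{\max}\le R_\delta(w)+O(\delta). \tag{3}$$

**Drift.** We say that *the drift vanishes* along a run if there are fixed nonnegative, Lipschitz and differentiable functions $L_n^*$ of $w_n$ alone such that
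$$\mathbb E\|V_n(y^t)-\nabla L_n^*(y_n^t)\|\to0\quad\text{for every }n. \tag{4}$$
Tang et al. (2022) use their Assumption A.4 to obtain a summable form of this property. There, $L_n^*$ is the loss of layer $n$ with the other layers at their assumed limits.

## 3. Convergence without the Drift Assumption

Section 3.1 introduces the partition gap and an algorithm that approaches it. Section 3.2 shows that no algorithm can do better. Section 3.3 returns to the original update (1).

### 3.1 Projected Federated Decoupled Learning

The field $V$ is generally not a gradient, because a module changes the losses of later modules without receiving their gradients. We measure how far the aggregation matrix is from one that yields a rescaled gradient.

**Definition 3.1.** For layer multipliers $\gamma_n>0$ and loss weights $v_c\ge0$, let
$$r(\gamma,v)=\max_n\sum_cG_{nc}\,|a_{nc}-\gamma_nv_c|.$$
The *partition gap* is $\kappa=\inf_{\gamma,v}r(\gamma,v)$.

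Let $\Gamma$ multiply layer $n$ by $\gamma_n$, and let $\Phi_v=\sum_cv_cF_c$. By (2) and Assumption 2.1,
$$\|V-\Gamma\nabla\Phi_v\|_{\max}\le r(\gamma,v)\quad\text{almost everywhere.} \tag{5}$$
Replacing $(\gamma,v)$ by $(t\gamma,v/t)$ leaves $r$ unchanged, so we may take all $\gamma_n\le1$. With $u_n=1/\gamma_n\ge 1$, the condition $r\le\lambda$ becomes $\sum_cG_{nc}|u_na_{nc}-v_c|\le\lambda u_n$ for all $n$. The server can therefore find $\gamma$ before training by linear programming.

The clients do not compute $\nabla\Phi_v$. However, (5) shows that moving layer $n$ against $V_n$ decreases $\Phi_v$ whenever $\|V_n\|>r$. Algorithm 1 accordingly moves the layers with the largest accumulated gradients. It is the online-to-non-convex conversion of Cutkosky et al. (2023), run on the ball $\mathbb B=\{d:\|d\|_{\rm sum}\le1\}$ with the multipliers $\Gamma$. Below, $\Pi_{\mathbb B}$ is the Euclidean projection.

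**Algorithm 1: Projected FDL.** The inputs are an initial point $w$, multipliers $\gamma_n\in(0,1]$, epoch lengths $K_j$ and radii $\delta_j$. In epoch $j=1,\dots,J$, record $w^{[j]}=w$, set $d=0$ and $\eta=\delta_j/K_j$, and repeat the following $K_j$ times.

1. Draw $\nu$ uniformly from $[0,1]$ and, independently, $z$ uniformly from the Euclidean unit ball.
2. Broadcast $y=w-\nu\eta\Gamma d+\eta z$ and collect $\widehat V$ from one round with local learning rate $\eta$.
3. Set $w\leftarrow w-\eta\Gamma d$.
4. Set $d\leftarrow\Pi_{\mathbb B}\big(d+\widehat V/(\sigma\sqrt{K_j})\big)$.

Finally, draw $j$ with probability proportional to $\delta_j$ and output $(\hat w,\hat\delta)=(w^{[j]},\delta_j)$.

Our main guarantee follows. Appendix A proves a version with explicit constants.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Fix $\lambda>\kappa$ and run Algorithm 1 with the multipliers of a pair satisfying $r(\gamma,v)\le\lambda$.*

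*(a) For every fixed $\delta>0$, a schedule with at most $T$ rounds gives*
$$\mathbb E\,R_\delta(\hat w)\le\lambda+O(T^{-1/3}).$$

*(b) If the losses are smooth, a schedule with at most $T$ rounds gives*
$$\mathbb E\max_n\|V_n(\hat w)\|\le\lambda+O(T^{-1/4}).$$

*(c) With $K_j=j$ and $\delta_j=j^{-1/2}$, we have $\limsup_{J\to\infty}\mathbb E R_{\hat\delta}(\hat w)\le\lambda$. If the drift vanishes along this run, the limit is $0$. For smooth losses, both statements also hold for $\mathbb E\|V(\hat w)\|_{\max}$.*

**Remark 3.3.** The exponents in (a) and (b) match the optimal ones for minimizing a single stochastic loss (Cutkosky et al., 2023; Arjevani et al., 2023). If the infimum defining $\kappa$ is attained, we may take $\lambda=\kappa$. Otherwise the hidden constants, which depend on $v$, can grow as $\lambda\downarrow\kappa$.

A maximum over adversarial perturbations preserves uniform Lipschitz bounds. Hence (a) covers adversarial module losses when $\tau=1$ and their per-sample gradients are computed exactly. Part (c) recovers the conclusion of Tang et al. (2022) under condition (4), and the algorithm need not know whether (4) holds.

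### 3.2 Optimality of the Partition Gap

Inequality (5) uses only linear combinations of the losses. One might hope to do better with a nonlinear potential or with more information from the clients. The next theorem, proved in Appendix B.2, rules this out.

**Theorem 3.4.** *Fix any partitions, client weights and bounds $G_{nc}$, in either data model. For all $\delta,\mathcal L>0$ there are convex $\mathcal L$-smooth losses satisfying Assumption 2.1, with one scalar parameter per layer, such that*
$$\max_n\|V_n(w)\|\ \ge\ R_\delta(w)\ \ge\ \kappa\qquad\text{for every }w.$$
*Consequently, with the supremum taken over all losses satisfying Assumption 2.1,*
$$\sup_{(F_c)}\ \inf_w\ R_\delta(w)=\kappa .$$

Thus, when $\kappa>0$, the approximate stationary points that FDL seeks need not exist.

**Remark 3.5.** Theorems 3.2 and 3.4 hold for every nonnegative matrix $(a_{nc})$. Different tolerances $\lambda_n>0$ for different layers are handled by dividing row $n$ by $\lambda_n$.

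### 3.3 When the Original Update Converges

The same number decides whether the drift assumption can be deleted without changing the algorithm. The proof is in Appendix B.3.

**Theorem 3.6.** *Let the losses be smooth, let Assumptions 2.1 and 2.2 hold, and let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. For the original update (1), put*
$$A_T=\frac{\sum_{t\le T}\eta_t\,\mathbb E\|V(w^t)\|^2}{\sum_{t\le T}\eta_t}.$$

*(a) $A_T\to0$ for all such losses if and only if $\kappa=0$. If $r(\gamma,v)=0$ for some pair, then $A_T=O\big((1+\sum_{t\le T}\eta_t^2)/\sum_{t\le T}\eta_t\big)$.*

*(b) For arbitrary data, $\kappa=0$ if and only if all clients use the same partition.*

*(c) For balanced data, $\kappa=0$ if and only if*
$$\pi_{ne}=\pi_{ee}\prod_{j=n}^{e-1}(1-\pi_{jj})\qquad\text{for all }1\le n\le e\le D. \tag{6}$$
*If, in addition, no cut is shared by all clients, then $r(\gamma,v)=0$ for some pair.*

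Condition (6) says that the first exit at or after each layer is distributed as if the cuts of a random client were independent. The rate in (a) is the rate of Tang et al. (2022) with both drift terms removed.

## 4. Case Studies

We now evaluate $\kappa$ analytically. Unless stated otherwise, the data are arbitrary, $G_{nc}=G$ for layers inside the module, and $G_{nc}=H$ for backbone layers before it. The proofs are in Appendix C.

### 4.1 General Partitions

Let $M$ be the largest number of modules on a client, and let
$$\mu=\max_{1\le n\le D}\big(1-\max_e\pi_{ne}\big).$$
This is the largest weight of clients that disagree with the most popular exit of a layer.

**Proposition 4.1.** *We have $\kappa\le\min\{G\mu,\,(M-1)H\}$, and $\kappa\uparrow G\mu$ as $H\to\infty$.*

So $G\mu$ is the exact answer when only the gradients that clients compute have a prescribed bound. The bound $(M-1)H$ is small when module losses are insensitive to their inputs. This agrees with the link between robustness and consistency observed by Tang et al. (2022).

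### 4.2 One Cut

**Proposition 4.2.** *Let $D=2$. Suppose that clients of total weight $\alpha\in(0,1)$ train the whole model and the others cut it. If $H\ge G$, then*
$$\kappa=\min\Big\{\alpha G,\ (1-\alpha)\frac{GH}{G+H}\Big\}.$$
*For $G=H=1$ and $\alpha\le1/3$ this gives $\kappa=\alpha$. Yet there are smooth convex losses on which update (1), with exact feedback $\widehat V=V$ and any learning rates, has $\|V_2(w^t)\|=\sqrt{\alpha(1-2\alpha)}$ for all $t$.*

The original update is therefore worse than the optimum by an unbounded factor as $\alpha\to0$.

### 4.3 The VGG-11 Partitions of FADE

Tang et al. (2022) mix four partitions, with exits $\{11\}$, $\{6,11\}$, $\{4,6,11\}$ and $\{5,6,7,11\}$. The table gives the worst-case limits for their six mixing ratios.

| Ratio | Arbitrary data: $\sup_H\kappa$ | Balanced data: is $\kappa=0$? |
|---|---|---|
| 2:8:0:0 | $0.2G$ | yes |
| 2:0:8:0 and 2:0:0:8 | $0.2G$ | no |
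| 2:3:5:0 and 2:3:0:5 | $0.5G$ | no |
| 2:2:3:3 | $0.7G$ | no |

The middle column is $G\mu$. For the last column, every mixture has $\pi_{1,11}=0.2=1-\pi_{66}$, so (6) holds exactly when there is no cut other than the one after layer 6.

## 5. Related Works

**Decoupled Learning.** The drift assumption originates with Belilovsky et al. (2020). It is also used by Tang et al. (2022), the closest work to ours, and by Saikumar and Varghese (2024). FedProphet (Tang et al., 2025) trains and freezes modules in sequence. Nair et al. (2025) analyze the joint loss for a single cut, with auxiliary models fitted to server gradients and an estimation-error term in the bound. Shi et al. (2026) analyze two blocks with an interface-drift term. Fenoglio et al. (2026) assume that the module-wise aggregate is close to a global gradient. We are not aware of an earlier exact limit for heterogeneous partitions.

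**Potential Games.** The layers can be viewed as players. Then $r=0$ gives a weighted potential game (Monderer and Shapley, 1996), and (5) is a first-order version of the near-potential idea (Candogan et al., 2013; Guo et al., 2023). Gopalakrishnan et al. (2014) show that a potential structure is necessary to guarantee exact equilibria in cost-sharing games. Theorem 3.4 is a quantitative converse of a similar kind for the fields (2).

**Nonsmooth Optimization.** The random broadcast point, the online learner and the restarts in Algorithm 1 come from Cutkosky et al. (2023). Appendix A adapts their argument and uses the regret bound of Zinkevich (2003). Our additions are the choice of geometry, the partition gap, the matching lower bound and the characterizations that follow from them.

## 6. Conclusions

Without the drift assumption, the best possible guarantee for FDL is exactly the partition gap $\kappa$. A projected server update approaches it for every family of partitions, and the original update converges unconditionally exactly when it is zero. These are worst-case statements, and a particular network may behave better. Like the theorem they extend, they concern the layer-wise objectives and do not assert stationarity of the joint loss.

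## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- E. Belilovsky, M. Eickenberg and E. Oyallon. Decoupled greedy learning of CNNs. *ICML*, 2020.
- O. Candogan, A. Ozdaglar and P. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 2013.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Fenoglio et al. Federated concept-based models: Interpretable models with distributed supervision. arXiv:2602.04093, 2026.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.
- R. Gopalakrishnan, J. Marden and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. arXiv:1402.3610, 2014.
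- X. Guo, X. Li, C. Maheshwari, S. Sastry and M. Wu. Markov $\alpha$-potential games. arXiv:2305.12553, 2023.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996.
- S. Nair et al. FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation. *ICML*, 2025.
- D. Saikumar and B. Varghese. NeuroFlux: Memory-efficient CNN training using adaptive local learning. arXiv:2402.14139, 2024.
- H. Shi et al. Rethinking local learning: A cheaper and faster recipe for LLM post-training. arXiv:2605.04913, 2026.
- M. Tang et al. FADE: Enabling federated adversarial training on heterogeneous resource-constrained edge devices. arXiv:2209.03839, 2022.
- M. Tang et al. FedProphet: Memory-efficient federated adversarial training via robust and consistent cascade learning. *MLSys*, 2025.
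- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Convergence Analysis of Projected FDL

### A.1 Preliminary

**Lemma A.1.** *Suppose that $p_{k,m}\ge p>0$, that client sampling is independent of the past and of the minibatches, and that minibatches are drawn uniformly and independently. Let the stochastic gradients have second moment at most $\sigma_0^2$. Then Assumption 2.2 holds with $\sigma=\sigma_0/p$ in each of the following cases.*

*(i) $\tau=1$ and the per-sample losses are locally Lipschitz. Here $B=0$, for almost every $y$.*

*(ii) The per-sample losses are $\mathcal L$-smooth. Here $B=\mathcal L\tau\sigma_0$, for every $y$.*

*Proof.* Each client trains at most one module. Jensen's inequality gives $\|\widehat V\|^2\le p^{-2}\sum_{k\text{ sampled}}q_k\|h_k\|^2$ and $\mathbb E\|h_k\|^2\le\sigma_0^2$. This proves the moment bound.

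In case (i), Rademacher's theorem shows that the finitely many per-sample losses are all differentiable at almost every $y$. At such a point $\widehat V$ is unbiased.

In case (ii), each local iterate is within expected distance $\eta\tau\sigma_0$ of $y$. So the mean of $h_k$ differs from the module gradient at $y$ by at most $\mathcal L\eta\tau\sigma_0$. The client weights contributing to any one layer sum to at most $1$. ∎

### A.2 Proof of Theorem 3.2

**Theorem A.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\Phi\ge0$ be any $\Lambda$-Lipschitz function. Let $\Delta_j$ be the average of $\mathbb E\|V(y)-\Gamma\nabla\Phi(y)\|_{\max}$ over the rounds of epoch $j$. Then*
$$\sum_{j=1}^J\delta_j\,\mathbb E R_{\delta_j}(w^{[j]})\le\Phi(w^{[1]})+\sum_{j=1}^J\delta_j\Big(\Delta_j+\frac{2\sigma}{\sqrt{K_j}}+\frac{2\Lambda+2B\delta_j}{K_j}\Big). \tag{7}$$

*Proof.* Fix an epoch, drop the index $j$, and number its rounds $t=0,\dots,K-1$. Given the past, $y^t$ has a density, so all gradients below exist almost surely.

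*Descent.* Put $\bar\Phi(w)=\mathbb E_z\Phi(w+\eta z)$. This function is continuously differentiable, with $\nabla\bar\Phi(w)=\mathbb E_z\nabla\Phi(w+\eta z)$ and $|\bar\Phi-\Phi|\le\Lambda\eta$. Integrating along the segment from $w^t$ to $w^{t+1}$ gives
$$\bar\Phi(w^t)-\bar\Phi(w^{t+1})=\eta\,\mathbb E_{\nu,z}\langle\Gamma\nabla\Phi(y^t),d^t\rangle .$$
The vector $d^t$ is fixed before round $t$, and $\|d^t\|_{\rm sum}\le1$. Hence
$$\mathbb E\langle\widehat V^t,d^t\rangle\le\mathbb E\langle\Gamma\nabla\Phi(y^t),d^t\rangle+\mathbb E\|V(y^t)-\Gamma\nabla\Phi(y^t)\|_{\max}+B\eta .$$
Summing over $t$ and using $K\eta=\delta$, we get
$$\eta\sum_t\mathbb E\langle\widehat V^t,d^t\rangle\le\mathbb E[\Phi(w^0)-\Phi(w^K)]+2\Lambda\eta+\delta(\Delta+B\eta). \tag{8}$$

*Regret.* Let $\beta=1/(\sigma\sqrt K)$. Projection is nonexpansive, so for every $x\in\mathbb B$,
$$\|d^{t+1}-x\|^2\le\|d^t-x\|^2+2\beta\langle\widehat V^t,d^t-x\rangle+\beta^2\|\widehat V^t\|^2 .$$
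Since $d^0=0$ and $\|x\|\le1$, telescoping yields
$$\sum_t\langle\widehat V^t,x-d^t\rangle\le\frac1{2\beta}+\frac\beta2\sum_t\|\widehat V^t\|^2.$$
Maximize over $x\in\mathbb B$ and then take expectations:
$$\mathbb E\Big\|\sum_t\widehat V^t\Big\|_{\max}\le\sum_t\mathbb E\langle\widehat V^t,d^t\rangle+\sigma\sqrt K. \tag{9}$$

*Stationarity.* The vector $\widehat V^t-V(y^t)$ is the sum of a martingale difference with second moment at most $\sigma^2$ and a bias of max-norm at most $B\eta$. Also, since $d^0=0$ and $\|\Gamma d^t\|\le1$, we have $\|y^t-w^0\|<(t+1)\eta\le\delta$ almost surely. Therefore
$$K\,\mathbb E R_\delta(w^0)\le\mathbb E\Big\|\sum_tV(y^t)\Big\|_{\max}\le\mathbb E\Big\|\sum_t\widehat V^t\Big\|_{\max}+\sigma\sqrt K+KB\eta. \tag{10}$$

Multiply (10) by $\eta$ and insert (9) and (8):
$$\delta\,\mathbb E R_\delta(w^0)\le\mathbb E[\Phi(w^0)-\Phi(w^K)]+\delta\Big(\Delta+\frac{2\sigma}{\sqrt K}+\frac{2\Lambda+2B\delta}{K}\Big).$$
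Summing over epochs and using $\Phi\ge0$ proves (7). ∎

*Proof of Theorem 3.2.* Take $\Phi=\Phi_v$, so that $\Delta_j\le\lambda$ by (5). Divide (7) by $\sum_j\delta_j$.

For (a), choose $J=\lfloor T^{1/3}\rfloor$, $K_j=J^2$ and $\delta_j=\delta$.

For (b), choose $J=K_j=\lfloor\sqrt T\rfloor$ and $\delta_j=T^{-1/4}$, and apply (3).

For (c), we have $\sum_{j\le J}\delta_j\ge\sqrt J$, while the terms on the right of (7) that do not involve $\Delta_j$ sum to $O(1+\log J)$. This gives the first claim. If (4) holds, apply (7) to the same run with $\Phi(w)=\sum_nL_n^*(w_n)/\gamma_n$. Then $\Delta_j\to0$, so its weighted average tends to zero. For smooth losses, use (3) and $\sum_j\delta_j^2/\sum_j\delta_j\to0$. ∎

## B. Proofs of Theorem 3.4 and Theorem 3.6

### B.1 A Dual Description of the Gap

A *certificate at level $\lambda$* is a pair $(s,P)$ with $s\ge0$ and $s\ne0$ such that, for all $n$ and $c$,
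$$|P_{nc}|\le G_{nc}s_n,\qquad\sum_iP_{ic}\le0,\qquad\sum_{c'}a_{nc'}P_{nc'}\ge\lambda s_n. \tag{11}$$
One can read $s_n$ as the speed of layer $n$, and $P_{nc}$ as the rate at which it lowers loss $c$. Every moving layer then makes progress on its own objective, although no loss decreases overall.

**Lemma B.1.** *A certificate at level $\lambda$ exists if and only if $\lambda\le\kappa$.*

*Proof.* Given a certificate and any pair $(\gamma,v)$,
$$0\ge\sum_cv_c\sum_nP_{nc}=\sum_n\frac1{\gamma_n}\sum_c\gamma_nv_cP_{nc}\ge\big(\lambda-r(\gamma,v)\big)\sum_n\frac{s_n}{\gamma_n}.$$
Thus $r(\gamma,v)\ge\lambda$, and so $\kappa\ge\lambda$.

For the converse it suffices to treat $\lambda=\kappa$. Consider the compact convex sets
$$\mathcal X=\Big\{(u,v)\ge0:\sum_nu_n+\sum_cv_c=1\Big\},$$
$$\mathcal Y=\Big\{(s,P):s\ge0,\ \sum_ns_n=1,\ |P_{nc}|\le G_{nc}s_n\Big\},$$
and the bilinear function
$$Q=\sum_{n,c}P_{nc}(u_na_{nc}-v_c)-\kappa\sum_ns_nu_n .$$
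For fixed $(u,v)$,
$$\max_{\mathcal Y}Q=\max_n\Big(\sum_cG_{nc}|u_na_{nc}-v_c|-\kappa u_n\Big).$$
If this were negative, every $u_n$ would be positive, and $\gamma_n=1/u_n$ would give $r(\gamma,v)<\kappa$. That is impossible, so $\min_{\mathcal X}\max_{\mathcal Y}Q\ge0$.

By the minimax theorem for bilinear functions on compact convex sets, some $(s,P)\in\mathcal Y$ has $Q\ge0$ on all of $\mathcal X$. Evaluating $Q$ at the vertices of $\mathcal X$ gives the last two conditions of (11). ∎

### B.2 Proof of Theorem 3.4

*Construction.* Take a certificate at level $\kappa$ and let $U=\{n:s_n>0\}$. The rows of $P$ outside $U$ vanish. Write $P^+$ and $P^-$ for the positive and negative parts of $P$. By (11),
$$Z_c:=\sum_nP^-_{nc}\ \ge\ \sum_nP^+_{nc}.$$

Let $\rho=2\delta/\min_{n\in U}s_n$ and $W>0$. Let $\phi'$ equal $0$ on $(-\infty,-\rho-W]$, equal $1$ on $[-\rho,\infty)$, and be linear in between. Put $\phi(t)=\int_{-\infty}^t\phi'$. Define $F_c=0$ if $Z_c=0$, in which case column $c$ of $P$ vanishes. Otherwise define
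$$F_c(w)=\sum_{i,j\in U}\frac{P^+_{ic}P^-_{jc}}{Z_c}\ \phi\Big(\frac{w_i}{s_i}-\frac{w_j}{s_j}\Big).$$
These functions are nonnegative and convex. They are $\mathcal L$-smooth once $W$ is large enough.

*Lipschitz bounds.* Fix $y$ and put $x_i=y_i/s_i$ for $i\in U$. For $n\in U$ and $Z_c>0$,
$$s_n\nabla_nF_c(y)=P^+_{nc}\sum_{j\in U}\frac{P^-_{jc}}{Z_c}\phi'(x_n-x_j)-P^-_{nc}\sum_{i\in U}\frac{P^+_{ic}}{Z_c}\phi'(x_i-x_n). \tag{12}$$
Both sums lie in $[0,1]$, so $|\nabla_nF_c|\le|P_{nc}|/s_n\le G_{nc}$. For $n\notin U$ the derivative is zero. Thus Assumption 2.1 holds.

In particular, $F_c$ depends only on the layers that the architecture permits. A network realizing these losses lets each backbone layer append its weight to the feature vector. The input records the client, and each exit evaluates the corresponding $F_c$.

*Lower bound.* Fix $w$ and choose $n\in U$ maximizing $w_n/s_n$. If $\|y-w\|<\delta$, then $x_n-x_j\ge-\rho$ for every $j\in U$. The first sum in (12) therefore equals $1$, and the second is at most $1$. Hence $s_n\nabla_nF_c(y)\ge P_{nc}$, which also holds when $Z_c=0$. Since $a_{nc}\ge0$,
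$$V_n(y)\ge\frac1{s_n}\sum_ca_{nc}P_{nc}\ge\kappa .$$
The same $n$ works for all such $y$, so the bound passes to convex combinations. This gives $R_\delta(w)\ge\kappa$.

Finally, Theorem 3.2(a) with exact feedback $\widehat V=V$ shows that $\inf_wR_\delta(w)\le\kappa$ for all losses satisfying Assumption 2.1. ∎

### B.3 Proof of Theorem 3.6

**(a)** If $\kappa>0$, the losses of Theorem 3.4 give $A_T\ge\kappa^2$ for all $T$.

Now suppose $\kappa=0$. Fix any pair $(\gamma,v)$ and write $r=r(\gamma,v)$. The function $\Phi_v$ is smooth and Lipschitz. By Assumption 2.2 there is a constant $C$, depending on $v$ but not on $t$, such that
$$\mathbb E\Phi_v(w^{t+1})\le\mathbb E\Phi_v(w^t)-\tau\eta_t\,\mathbb E\langle\nabla\Phi_v(w^t),V(w^t)\rangle+C\eta_t^2 .$$
By (5), $\langle\nabla_n\Phi_v,V_n\rangle\ge\gamma_n^{-1}(\|V_n\|^2-r\|V_n\|)$. Define $x_n(T)\ge0$ by
$$x_n(T)^2=\frac{\sum_{t\le T}\eta_t\,\mathbb E\|V_n(w^t)\|^2}{\sum_{t\le T}\eta_t}.$$
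Telescoping and the Cauchy–Schwarz inequality give
$$\sum_n\frac{x_n(T)\,(x_n(T)-r)}{\gamma_n}\le\frac{\Phi_v(w^0)+C\sum_{t\le T}\eta_t^2}{\tau\sum_{t\le T}\eta_t}. \tag{13}$$
Since $A_T=\sum_nx_n(T)^2$, this is the stated rate when $r=0$.

In general, the vectors $x(T)$ are bounded and do not depend on $(\gamma,v)$. By (13), each limit point $x$ satisfies
$$\sum_n\gamma_n^{-1}x_n\big(x_n-r(\gamma,v)\big)\le0$$
for every pair. If $x\ne0$, choose a pair whose $r$ is below the smallest positive coordinate of $x$. The sum is then positive, a contradiction. Hence $A_T\to0$.

**(b)** Suppose all clients use the same partition, and let $\varepsilon>0$. Give the layers of the $b$-th module the multiplier $\varepsilon^{-b}$, and give the $b$-th module of client $k$ the weight $q_k\varepsilon^b$. In any row of $r$, the terms of the layer's own module vanish. Those of earlier modules have $G_{nc}=0$, and those of later modules are $O(\varepsilon)$. So $\kappa=0$.

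Otherwise, for some backbone layer $n$, one client has a module $c$ containing $n$ and $n+1$, and another has a module $c'$ starting at $n+1$. Consider the submatrix of $(a_{nc})$ on rows $n,n+1$ and columns $c,c'$. It is triangular with positive diagonal, and its four Lipschitz bounds are positive. If $\kappa$ were zero, this nonsingular matrix would be a limit of matrices of rank at most one, which is impossible.

**(c)** Suppose $\kappa=0$. Along a minimizing sequence, $\gamma_nv_e\to\pi_{ne}$ whenever $e$ is an exit in use and $n\le e$. Hence
$$\pi_{ne}\,\pi_{n+1,f}=\pi_{nf}\,\pi_{n+1,e}\qquad\text{for all }e,f>n.$$
If $e$ or $f$ is not in use, both sides are zero. Summing over $f>n$ gives $\pi_{ne}=(1-\pi_{nn})\pi_{n+1,e}$, and iterating gives (6).

Conversely, assume (6). Put $b_j=\max\{1-\pi_{jj},\varepsilon\}$ and
$$\gamma_n=\prod_{j<n}b_j^{-1},\qquad v_e=\pi_{ee}\prod_{j<e}b_j .$$
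Give the auxiliary model at $e$ the multiplier $\gamma_e$, so that its row of $r$ vanishes. For backbone layers $n\le e$, we have $\gamma_nv_e\to\pi_{ne}$ as $\varepsilon\to0$. Thus $\kappa=0$. If $\pi_{jj}<1$ for all $j<D$, then $r=0$ for small $\varepsilon$. ∎

## C. Proofs for the Case Studies

### C.1 Proof of Proposition 4.1

Taking $\gamma_n=1$ and $v_{(k,m)}=q_k$ leaves in each row only the terms of later modules. These sum to at most $(M-1)H$.

Next we show that every chain $0=e_0<e_1<\dots<e_S=D$ gives
$$\kappa\le G\max_b\big(1-\pi_{e_{b-1}+1,\,e_b}\big). \tag{14}$$
Let stage $b$ consist of the backbone layers $e_{b-1}+1,\dots,e_b$ and their auxiliary models. Let $C_b$ be the set of columns whose module contains layer $e_{b-1}+1$ and has exit $e_b$. Set $\gamma_n=\varepsilon^{-b}$ on stage $b$. Set $v_{(k,m)}=q_k\varepsilon^b$ on $C_b$, and $v_c=0$ on all remaining columns.

Consider a layer $n$ of stage $b$. A column of $C_b$ contributes zero to row $n$, because either $\gamma_nv_c=a_{nc}$ or $G_{nc}=0$. A column of $C_{b'}$ with $b'<b$ has $G_{nc}=0$. Every other column has $\gamma_nv_c\to0$ as $\varepsilon\to0$.

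So row $n$ tends to $G$ times the weight of the columns outside $C_b$ that contain $n$. These belong to distinct clients, none of which has a column in $C_b$. This proves (14). Choosing each $e_b$ to be a most popular exit for layer $e_{b-1}+1$ gives $\kappa\le G\mu$.

The gap is nondecreasing in $H$. Suppose that $\sup_H\kappa<\lambda<G\mu$, and let layer $i$ attain the maximum defining $\mu$. For $H=1,2,\dots$, choose a pair with $r\le\lambda$, normalized so that $\gamma_i=1$. Row $i$ shows that $v_c\le\lambda/H\to0$ for modules starting after $i$, and that $v_c$ is bounded for modules containing $i$. Pass to a subsequence along which the latter weights converge.

Let $C^+$ be the set of columns that contain $i$ and have a positive limiting weight. It is nonempty, since otherwise row $i$ would have lower limit at least $G>\lambda$. Let $e$ be the largest exit in $C^+$. The term in row $e$ of a column of $C^+$ with exit $e$ shows that $\gamma_e$ is bounded.

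Every module containing $e$ either contains $i$ or starts after $i$. Hence $\gamma_ev_c\to0$ for all columns outside $C^+$ that contain $e$. The columns of $C^+$ that contain $e$ have exit exactly $e$, so their total client weight is at most $\pi_{ie}$. Row $e$ therefore has lower limit at least $G(1-\pi_{ie})\ge G\mu>\lambda$, a contradiction. ∎

### C.2 Proof of Proposition 4.2

Let $\lambda$ be the claimed value. The chain $e_1=1$, $e_2=2$ in (14) gives $\kappa\le\alpha G$. Now take all $\gamma_n=1$ and $v_{(k,m)}=q_k$, except that second modules get the weight $q_kG/(G+H)$. Both backbone rows then equal $(1-\alpha)GH/(G+H)$, and the auxiliary row vanishes. Thus $\kappa\le\lambda$.

For the lower bound, take $(s_1,s_2)=(G,H)$, and let $s$ and $P$ vanish on the auxiliary layer. Set
$$(P_{1c},P_{2c})=\begin{cases}(G\lambda/\alpha)\,(1,-1)&\text{for whole-model columns},\\ (0,0)&\text{for first modules},\\ GH\,(-1,1)&\text{for second modules}.\end{cases}$$
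The first condition of (11) holds because $\lambda\le\alpha G$ and $G\le H$. Every column sums to zero. Finally,
$$\sum_ca_{1c}P_{1c}=\lambda G,\qquad\sum_ca_{2c}P_{2c}=(1-\alpha)GH-\lambda G\ge\lambda H .$$
Lemma B.1 gives $\kappa\ge\lambda$.

For the last claim, let $\theta=\sqrt{\alpha/(1-2\alpha)}\le1$ and take $\phi$ from Appendix B.2. Give whole-model clients the loss $\phi(w_1-\theta w_2)$, first modules the loss $0$, and second modules the loss $\phi(\theta w_2-w_1)$. These satisfy Assumption 2.1 with $G=H=1$. On the line $w_1=\theta w_2$,
$$(V_1,V_2)=\big(\alpha,\ (1-2\alpha)\theta\big),$$
so $V_1=\theta V_2$. Started at the origin, update (1) therefore stays on this line, where $V_2=\sqrt{\alpha(1-2\alpha)}$. ∎
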